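# Exact Memory Requirements of Lazy Evaluation in Forward-Backward Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** In online optimization with sparse gradients, a lazy evaluation postpones the proximal steps of the regularizer and later performs them all at once. For the L1 term, it suffices to remember the sum of the postponed stepsizes. For the elastic net, a product suffices. We ask how many numbers must be remembered for an arbitrary convex regularizer.

We answer this question for every decomposable regularizer, with no smoothness assumption. For each component, either three numbers suffice for any number of postponed steps, or $K$ steps require $K$ numbers for every $K$. The first case occurs exactly when the component is a polynomial of degree at most two on each interval where it is finite and strictly monotone.

We prove similar dichotomies without decomposability. For norms and polyhedral functions, either the sum of the stepsizes suffices or no compression is possible. Among convex $C^3$ functions on $\mathbb R^n$, only quadratics allow any compression.

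**Keywords:** online optimization; lazy evaluation; proximal mapping; lower bounds

## 1 Introduction

Our setting is the regularized problem

$$\min\ \sum_{k=1}^T\{f_k(x)+r(x)\},$$

where the $f_k$ are convex losses and $r:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. We call $r$ *decomposable* if $r(x)=\sum_i r^i(x^{(i)})$. The forward-backward splitting method (FOBOS) [7] follows each gradient step of size $t$ by the proximal step

$$P_tx=\operatorname{argmin}_y\Big\{r(y)+\frac1{2t}\|y-x\|^2\Big\}.$$

Even when the gradient is sparse, the proximal step may change every component. Lazy evaluation [4, 7, 13] avoids this cost by deferring proximal steps. After $K$ deferrals with stepsizes $\alpha=(\alpha_1,\dots,\alpha_K)$, one has to apply

$$Q_\alpha=P_{\alpha_K}\circ\cdots\circ P_{\alpha_1}.$$

Togari and Yamashita [16] do this component by component in their method CL-FOBOS. They assume that $Q_\alpha=P_{\alpha_1+\dots+\alpha_K}$, a condition they call Property 1. In CL-FOBOS, $Q_\alpha$ is applied after a new gradient step, so its argument is unknown while the stepsizes accumulate.

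Several positive results are available. Duchi and Singer [7] proved Property 1 for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. Lipton and Elkan [14] found a product formula for the squared $\ell_2$ norm and the elastic net, for which Property 1 fails. Related formulas for a constant stepsize appear in [11]. In imaging, Property 1 arises as the coincidence of variational regularization with gradient flow. This holds for one-dimensional total variation [15] and for seminorms satisfying an eigenvector condition [2, 3], but not for total variation on general graphs [10].

The elastic net shows that the failure of Property 1 does not rule out a lazy evaluation. Some other summary of the stepsizes might work for the Huber function, the entropy or the sparse group lasso. In this paper, we consider all summaries at once.

**Definition 1.** The *memory* $m_r(K)$ is the least $m\ge0$ for which there is a continuous map $\sigma:(0,\infty)^K\to\mathbb R^m$ such that $\sigma(\alpha)=\sigma(\alpha')$ implies $Q_\alpha=Q_{\alpha'}$.

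The recovery of $Q_\alpha$ from $\sigma(\alpha)$ is unrestricted. Continuity excludes devices such as interleaving digits, and we also give a bound in bits that does not require it. Clearly $m_r(K)\le K$, and Property 1 gives $m_r(K)\le1$.

We determine $m_r(K)$ for all decomposable functions, all real-valued sublinear or polyhedral functions, and all $C^3$ functions. In each class, either $m_r(K)=K$ for every $K$, or a bounded number of explicit quantities suffices. The upper bounds are modest extensions of [7, 14]. The main contribution is the matching lower bounds.

Section 2 collects standard facts. Section 3 describes a lazy evaluation by running sums. Section 4 states and proves the memory bounds, and Section 5 applies them to common regularizers. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\partial^0r(y)$ for the subgradient of least norm, and

$$\Delta_K(\epsilon)=\{\alpha:\epsilon>\alpha_1>\dots>\alpha_K>0\}.$$

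We know of no earlier lower bounds for this problem. The nearest negative results are examples in which a single proximal step differs from the flow or from several steps [5, 10]. Three of our ideas have classical sources. The Borsuk–Ulam theorem is used against continuous encodings in [6]. The passage from a summary to a finite-dimensional space of derivatives parallels the theory of sufficient statistics [12]. The differentiation along straight lines in the proof of Theorem 3 is in the spirit of the cylinder theorem [8].

## 2 Preliminaries

### 2.1 Proximal Steps

Let $A_t=(I-P_t)/t$. The following facts are standard [1].

- The maps $P_t$ and $I-P_t$ are nonexpansive.
- We have $P_t(y+tq)=y$ if and only if $q\in\partial r(y)$. In particular, $A_tx\in\partial r(P_tx)$.
- We have $\|A_tx\|\le\|q\|$ for every $q\in\partial r(x)$.

Since $P_tx=P_s(x+(s-t)A_tx)$, it follows that

$$\|P_sx'-P_tx\|\le\|x'-x\|+|s-t|\,\|A_tx\|.\tag{1}$$

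### 2.2 Lazy Evaluations

The *orbit* of $x$ under $\alpha$ is $x_0=x$, $x_j=P_{\alpha_j}x_{j-1}$. Its *velocities* are $u_j=A_{\alpha_j}x_{j-1}\in\partial r(x_j)$, and their norms are nonincreasing. By (1),

$$\|Q_{\alpha+h}x-Q_\alpha x\|\le\sum_j|h_j|\,\|u_j\|.\tag{2}$$

The assumption of [16] can be stated as follows.

**Property 1.** $P_s\circ P_t=P_{s+t}$ for all $s,t>0$.

## 3 Lazy Evaluation with Running Sums

Let $r$ be decomposable. A *branch* of $r^i$ is a maximal nonempty open interval on which $r^i$ is finite and strictly monotone. Each $r^i$ has at most two branches. A branch has a *wall* if its uphill endpoint is finite, in which case that point is an endpoint of the domain.

**Assumption 1.** Every $r^i$ is a polynomial of degree at most two on each of its branches.

Under this assumption, let $\Sigma$ be the set of second derivatives that occur on branches. Let $\nu=1$ if some branch has a wall, and $\nu=0$ otherwise. Define

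$$\theta_0(t)=t,\qquad\theta_\mu(t)=\frac{\log(1+\mu t)}{\mu}\quad(\mu>0),\qquad s_\mu(\alpha)=\sum_j\theta_\mu(\alpha_j).$$

Consider an increasing branch $(\underline c,\overline c)$ on which the derivative is $\lambda+\mu y$. Let $\Phi_s$ be the flow of $\dot y=-(\lambda+\mu y)$ on $\mathbb R$, with $\Phi_s(\pm\infty)=\pm\infty$. Then $\Phi_{\theta_\mu(t)}(x)=(x-t\lambda)/(1+\mu t)$. For $x\ge\underline c$, the proximal step is this value clipped to $[\underline c,\overline c]$.

The map $\Phi_s$ is increasing, and $\Phi_s(y)\le y$ for $y\ge\underline c$ and $s\ge0$. Hence only the first step can be clipped at $\overline c$, and induction gives

$$Q_\alpha x=\max\Big\{\underline c,\ \min\big\{\Phi_{s_\mu(\alpha)}(x),\ \Phi_{s_\mu(\alpha)-\theta_\mu(\alpha_1)}(\overline c)\big\}\Big\}\qquad(x\ge\underline c).\tag{3}$$

Decreasing branches are symmetric. On a side with no branch, $Q_\alpha$ is the projection onto the set of minimizers. This yields the following procedure.

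> **Algorithm 1** Lazy Evaluation with Running Sums
>
> **Step 0:** Set $s_\mu=0$ for each $\mu\in\Sigma$.
>
> **Step 1:** When the step $\alpha_j$ is deferred, add $\theta_\mu(\alpha_j)$ to each $s_\mu$. If $j=1$ and $\nu=1$, also store $\alpha_1$.
>
> **Step 2:** When a component is requested, evaluate (3) or its counterpart on the other side.

As in [14, 16], components with different waiting periods can share prefix sums. Under Assumption 1, we have shown that

$$m_r(K)\le\min\{K,|\Sigma|+\nu\}.\tag{4}$$

For a single component, $|\Sigma|+\nu\le3$.

## 4 Memory Bounds of Lazy Evaluation

The first theorem shows that (4) is exact and that Assumption 1 is necessary for any compression.

**Theorem 1.** *Let $r$ be decomposable. If Assumption 1 holds, then $m_r(K)=\min\{K,|\Sigma|+\nu\}$ for all $K$. Otherwise, $m_r(K)=K$ for all $K$.*

The next two theorems do not require decomposability.

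**Theorem 2.** *Let $r$ be real-valued, nonconstant, and either sublinear or polyhedral. If Property 1 holds, then $m_r(K)=1$ for all $K$. Otherwise, $m_r(K)=K$ for all $K$.*

**Theorem 3.** *Let $r\in C^3(\mathbb R^n)$ be convex. Unless $r$ is a polynomial of degree at most two, $m_r(K)=K$ for all $K$.*

A quadratic becomes decomposable after a rotation, so Theorem 1 gives its memory. The lower bounds also persist for small decreasing stepsizes and for finite precision.

**Theorem 4.** *Let $r$ belong to one of the three classes above, and fix $K$ and $\epsilon>0$.*

*(i) The value $m_r(K)$ is unchanged if Definition 1 is restricted to $\Delta_K(\epsilon)$.*

*(ii) There are finitely many points $z_l$ and a constant $c$ with the following property. For every $\eta>0$, any encoding of $\alpha\in\Delta_K(\epsilon)$, continuous or not, that determines all $Q_\alpha z_l$ to within $\eta$ uses at least $m_r(K)\log_2(1/\eta)-c$ bits in the worst case.*

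To prove these theorems, we reduce each lower bound to the construction of a certificate. We then give two constructions, one for nonsmooth behavior and one based on second derivatives.

### 4.1 Certificates

A *certificate of order $d$* in $\Delta_K(\epsilon)$ consists of a box $B=\prod_{i=1}^d[-b_i,b_i]$ with $b_i>0$, an affine map $a:B\to\Delta_K(\epsilon)$, points $z_1,\dots,z_N$, and an affine map $\ell:\mathbb R^{nN}\to\mathbb R^d$. We require that

$$G(h)=\ell(Q_{a(h)}z_1,\dots,Q_{a(h)}z_N)$$

satisfy $h_iG_i(h)>0$ whenever $h\in B$ and $|h_i|=b_i$.

**Lemma 1.** *(i) If such a certificate exists, then every continuous summary on $\Delta_K(\epsilon)$ has at least $d$ components. Moreover, an encoding that determines all $Q_\alpha z_l$ to within $\eta$ needs $\Omega(\eta^{-d})$ codewords.*

*(ii) Such a certificate exists if $\alpha\mapsto(Q_\alpha z_l)_{l\le N}$ has a derivative of rank at least $d$ at some point of $\Delta_K(\epsilon)$.*

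*Proof.* (i) Suppose that $\sigma$ has fewer than $d$ components. The Borsuk–Ulam theorem gives $h\in\partial B$ with $\sigma(a(h))=\sigma(a(-h))$. Then $G(h)=G(-h)$, which contradicts the sign condition.

By the Poincaré–Miranda theorem, $G(B)$ contains a neighborhood of $0$. An encoding covers $G(B)$ by balls of radius $O(\eta)$, one for each codeword. Comparing volumes gives the second claim.

(ii) Choose $a$ and $\ell$ so that $G(h)=h+o(\|h\|)$, and let $B$ be a small cube. □

### 4.2 Steps That Are Slower than the Flow

We first show that, on average, lengthening a very short step moves the output at the speed of the gradient flow.

**Lemma 2.** *Let $p=\partial^0r(y)\ne0$, $\rho>1$, $\kappa>0$, and*

$$\phi(\gamma)=\langle p,y-Q_\gamma y\rangle/\|p\|^2\qquad(\gamma\in(0,\infty)^k).$$

*Then $\phi$ is 1-Lipschitz in each variable. There is $\bar\tau>0$ such that, whenever $\bar\tau\ge\tau_1\ge\dots\ge\tau_k>0$, each function $1-\partial_j\phi\ge0$ has mean at most $\kappa$ on $\prod_l[\tau_l,\rho\tau_l]$.*

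*Proof.* The velocities of the orbit of $y$ have norm at most $\|p\|$, so (2) gives the Lipschitz bound. As $\gamma\to0$, the orbit tends to $y$. Every cluster point of a velocity therefore lies in $\partial r(y)$ and has norm at most $\|p\|$, so it equals $p$. Consequently,

$$\phi(\gamma)=\sum_l\gamma_l\big(1+e_l(\gamma_1,\dots,\gamma_l)\big),\qquad|e_l|\le\omega,$$

on the box, where $\omega\to0$ as $\bar\tau\to0$.

Raise $\gamma_j$ from $\tau_j$ to $\rho\tau_j$, keeping the other variables fixed. The terms with $l<j$ do not change, so $\phi$ increases by at least $(\rho-1)\tau_j-2k\rho\tau_j\omega$. The mean of $1-\partial_j\phi$ is thus at most $2k\rho\omega/(\rho-1)$. □

For $q\in\partial r(y)$, define the speed of a single step that ends at $y$ by

$$V(y,q,t)=\limsup_{\eta\to0}\frac{\|P_{t+\eta}(y+tq)-y\|}{|\eta|}.$$

If this speed is below $\|\partial^0r(y)\|$, we can detect the $i$th stepsize by arranging that the $i$th step ends at $y$.

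**Lemma 3.** *Suppose that there are $p\ne0$, $\delta\in(0,1]$, $\rho>1$ and $L,R>0$ with the following property. For every $\tau>0$, there are $y$ and $q\in\partial r(y)$ such that $\partial^0r(y)=p$, $r$ is $L$-Lipschitz on the ball of radius $R$ about $y$, and*

$$V(y,q,t)\le(1-\delta)\|p\|\qquad(\tau\le t\le\rho\tau).$$

*Then every $\Delta_K(\epsilon)$ contains a certificate of order $K$.*

*Proof.* Put $C=1+L/\|p\|$, $\Lambda=1+4C/\delta$ and $\kappa=\delta\Lambda^{-K}/4$. Fix $y_0$ with $\partial^0r(y_0)=p$. Choose $\tau_1,(y_1,q_1),\dots,\tau_K,(y_K,q_K)$ in this order, where $(y_i,q_i)$ is supplied by the hypothesis for $\tau_i$. We require

$$\rho\tau_1<\min\{\epsilon,R/(KL)\},\qquad\rho\tau_{i+1}<\tau_i.$$

For $0\le i<K$, we also take $\tau_{i+1}$ below the threshold of Lemma 2 for the point $y_i$, the length $K-i$ and the tolerance $\kappa/K^2$. Let $\phi_i$ be the corresponding function of $(\alpha_{i+1},\dots,\alpha_K)$, and let $\phi_K=0$.

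By Rademacher's theorem and averaging, there is $\alpha\in\prod_j[\tau_j,\rho\tau_j]\subset\Delta_K(\epsilon)$ at which all the $\phi_i$ are differentiable and

$$\sum_{0\le i<j\le K}\Big(1-\frac{\partial\phi_i}{\partial\alpha_j}\Big)\le\kappa.\tag{5}$$

Set $z_0=y_0$. For $i\ge1$, construct an orbit backwards from $x_i=y_i$ by $x_{j-1}=x_j+\alpha_ju_j$. Here $u_i=q_i$, and $u_j\in\partial r(x_j)$ is arbitrary for $j<i$. This orbit stays within distance less than $R$ of $y_i$, so $\|u_j\|\le L$. Let $z_i=x_0$, and define

$$F_i(h)=\langle p,Q_\alpha z_i-Q_{\alpha+h}z_i\rangle/\|p\|^2.$$

Then $F_0(h)=\phi_0(\alpha+h)-\phi_0(\alpha)$. For $i\ge1$, (2) and the bound on $V$ show that the first $i$ perturbed steps take $z_i$ to within

$$L\sum_{j<i}|h_j|+(1-\delta)\|p\|\,|h_i|+o(\|h\|)$$

of $y_i$. The remaining steps are nonexpansive. Hence $F_i(h)$ differs from $\phi_i(\alpha+h)-\phi_i(\alpha)$ by at most this quantity divided by $\|p\|$. By (5), the functions $G_i=F_0-F_i$ satisfy

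$$|G_i(h)-h_i|\le C\sum_{j<i}|h_j|+(1-\delta)|h_i|+\kappa\|h\|_\infty+o(\|h\|).$$

Take $b_j=b\Lambda^j$. On a face $|h_i|=b_i$, the right-hand side is at most $(1-\delta/2)b_i+o(b)$. For small $b$, this is less than $b_i$, so $h_iG_i(h)>0$. □

*Proof of Theorem 2.* The function $r$ is globally Lipschitz. If Property 1 holds, then $m_r(K)\le1$. Since $r$ is nonconstant, Lemma 2 and Lemma 1 (ii) give a certificate of order one in every $\Delta_K(\epsilon)$.

Now suppose that Property 1 fails. We claim that

$$V(y,q,t_0)<\|\partial^0r(y)\|\quad\text{for some }y,\ q\in\partial r(y),\ t_0>0.\tag{6}$$

Assume the contrary and fix $x$. The curve $y(t)=P_tx$ is Lipschitz by (1), and $y(0+)=x$. At a point $t$ of differentiability, put $y=y(t)$, $q=A_tx$ and $p=\partial^0r(y)$. Our assumption gives $\|\dot y\|\ge\|p\|$.

For $\eta>0$, put $y'=y(t+\eta)$ and $q'=A_{t+\eta}x$. Then $y-y'=\eta q'-t(q-q')$. Using monotonicity twice, we obtain

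$$\|y-y'\|^2\le\eta\langle q',y-y'\rangle\le\eta\langle p,y-y'\rangle.$$

Thus $\|\dot y\|^2\le-\langle p,\dot y\rangle$, and so $\|\dot y+p\|^2\le\|p\|^2-\|\dot y\|^2\le0$. The curve therefore solves $-\dot y\in\partial r(y)$ almost everywhere. By monotonicity, such a solution is determined by its initial point. This gives Property 1, a contradiction.

Take $y,q,t_0$ as in (6). Let $\tilde P_s$ be the proximal step of $\tilde r(w)=r(y+w)-\langle q,w\rangle$. Then $\tilde P_s0=0$ and

$$P_{t+\eta}(y+tq)-y=\tilde P_{t+\eta}(-\eta q).\tag{7}$$

Since $\|w-\tilde P_sw\|\le\|w\|$, (1) and (7) give

$$V(y,q,t)\le V(y,q,t_0)+|t-t_0|\,\|q\|/t_0.$$

Hence (6) holds with a uniform margin on some interval $[t_0,\rho t_0]$.

If $r$ is sublinear, then $\partial r(\lambda y)=\partial r(y)$ and $V(\lambda y,q,\lambda t)=V(y,q,t)$ for all $\lambda>0$. Thus Lemma 3 applies.

If $r$ is polyhedral, let $Z\ni0$ be the set of minimizers of $\tilde r$. Hoffman's bound [9] gives $\tilde r-\min\tilde r\ge c\operatorname{dist}(\cdot,Z)$ for some $c>0$. Every normal to $Z$ of length at most $c$ is then a subgradient of $\tilde r$. Hence $\tilde P_sw$ is the projection of $w$ onto $Z$ whenever $\|w\|\le cs$. By (7), $V(y,q,t)$ is independent of $t$, and Lemma 3 applies again. □

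### 4.3 Dependent Derivatives

In this subsection, $g=\nabla r$ and $H=Dg$. We assume one of the following:

- (a) $\Omega=\mathbb R^n$ and $r\in C^2(\Omega)$.
- (b) $n=1$, and $g$ exists and is locally absolutely continuous on an open interval $\Omega$.

Functions that agree almost everywhere are identified.

**Lemma 4.** *Suppose that $\Delta_K(\epsilon)$ contains no certificate of order $K$. Let $D$ be an open ball with $\overline D\subset\Omega$ on which $g\not\equiv0$. Then there are nonempty open intervals $\Theta,\Theta'\subset(0,\epsilon)$ such that each of the families*

$$\{A_t:t\in\Theta\},\qquad\{(I+tH)^{-1}g:t\in\Theta'\}$$

*spans a space of dimension less than $K$ on $D$.*

*Proof.* Let $D_k$ be $D$ with its radius increased by $k\zeta$, where $\zeta>0$ and $\overline D_{K+1}\subset\Omega$. Decrease $\epsilon$ so that $K\epsilon\sup_{D_{K+1}}\|g\|<\zeta$. For $1\le k\le K$, orbits of at most $K$ steps from $D_k$ stay in $D_{k+1}$. Running orbits backwards shows that the image of $D_k$ contains $D_{k-1}$.

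Both $P_t$ and its inverse $I+tg$ map null sets to null sets. Thus, for fixed $\alpha\in(0,\epsilon)^k$ and almost every $x\in D_k$, the map $g$ is differentiable at all of $x_1,\dots,x_k$. The matrices $M_j=I+\alpha_jH(x_j)$ are invertible, and the orbit is Lipschitz in $\alpha$. Expanding $x_{j-1}=x_j+\alpha_jg(x_j)$ to first order shows that $Q_\alpha x$ is differentiable at $\alpha$, with

$$-M_1\cdots M_k\frac{\partial Q_\alpha x}{\partial\alpha_j}=w_j^\alpha(x):=M_1\cdots M_{j-1}\,g(x_j).$$

Call $\alpha$ *dependent* if $w_1^\alpha,\dots,w_k^\alpha$ are linearly dependent on $D_k$. Every $\alpha\in\Delta_K(\epsilon)$ is dependent. Otherwise, finitely many points $x$ would give a derivative of rank $K$, and Lemma 1 (ii) would give a certificate. No sequence of length one is dependent, because $g\not\equiv0$ on $D$.

Let $k$ be the least length for which the dependent sequences contain a nonempty open box $U$. Then $2\le k\le K$, and the independent sequences of length $k-1$ are dense. Let $\Theta'$ and $\Theta$ be the first and last sides of $U$.

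Choose an independent $\beta$ with $(\beta,t)\in U$ for all $t\in\Theta$. The first $k-1$ functions of $(\beta,t)$ are the $w_j^\beta$. The last one, $M_1\cdots M_{k-1}A_t(Q_\beta x)$, must therefore lie in their span on $D_k$. These matrices do not depend on $t$, and $Q_\beta(D_k)\supset D$. This proves the first claim.

Next choose an independent $\beta$ with $(t,\beta)\in U$ for all $t\in\Theta'$. In the variable $y=P_tx$, the functions of $(t,\beta)$ are $g(y)$ and $(I+tH(y))w_j^\beta(y)$. Since $P_t(D_k)\supset D_{k-1}$, the function $(I+tH)^{-1}g$ lies in the span of the $w_j^\beta$ on $D_{k-1}$. □

*Proof of Theorem 1.* First suppose that Assumption 1 holds, and take $\alpha\in\Delta_K(\epsilon)$ sufficiently small. By (3), a point $z$ inside a branch makes the gradient of $Q_\alpha z$ in $\alpha$ a nonzero multiple of

$$\nabla s_\mu=\big((1+\mu\alpha_j)^{-1}\big)_{j\le K}.$$

A point far beyond a wall adds $(1,0,\dots,0)$ to the span of these gradients. Up to column scaling, $\big((1+\mu\alpha_j)^{-1}\big)_{\mu,j}$ is a Cauchy matrix, so all its square submatrices are nonsingular. The total rank is therefore $\min\{K,|\Sigma|+\nu\}$. Lemma 1 and (4) give the result.

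Now suppose that Assumption 1 fails. A certificate for one component is a certificate for $r$. We may thus assume that $n=1$ and that $r$ is not a polynomial of degree at most two on an increasing branch $\Omega$. All subgradients on $\Omega$ are positive.

*Case 1: $P_1'(x)=0$ for some $x$ with $y=P_1x\in\Omega$.* Put $q=x-y$. Let $y'=P_{t+\eta}(y+tq)$ and $q'=A_{t+\eta}(y+tq)$. Then

$$(y'-y)+(t+\eta)(q'-q)=-\eta q.$$

The two terms on the left cannot have opposite signs, so both are $O(\eta)$. Hence $y'=P_1(y'+q')=P_1(x+O(\eta))=y+o(\eta)$. Thus $V(y,q,t)=0$ for every $t$, and Lemma 3 applies.

*Case 2: There is no such $x$.* The Lipschitz function $P_1$ then has a positive derivative almost everywhere on $P_1^{-1}(\Omega)$. It is strictly increasing there, so $g=r'$ exists on $\Omega$. Since $|P_1(E)|=\int_EP_1'$ for measurable $E$, the inverse $I+g$ maps null sets to null sets. A continuous monotone function with this property is locally absolutely continuous, by the Banach–Zarecki theorem. Thus (b) holds.

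Suppose that some $\Delta_K(\epsilon)$ contains no certificate of order $K$. We show that $g$ is affine on $\Omega$, which is a contradiction. Take arbitrary open intervals $D''\Subset D'\Subset D\Subset\Omega$. Decrease $\epsilon$ so that $P_t(D')\subset D$ and $(I+tg)(D'')\subset D'$ for $t<\epsilon$, and apply Lemma 4.

Since $g>0$, the second family gives a nontrivial relation $\sum_lc_l/(1+t_lg')=0$ on $D$ with distinct $t_l$. A nonzero rational function has finitely many zeros. Hence $g'$ takes its values in a finite set $\Gamma$ almost everywhere on $D$.

By the first family, the functions $P_t=I-tA_t$, $t\in\Theta$, span a finite-dimensional space on $D'$. So do their derivatives

$$P_t'(x)=\frac1{1+tg'(P_tx)},$$

each of which takes finitely many values. Choose finitely many of these derivatives that span the rest. Their joint level sets partition $D'$, up to a null set, into finitely many sets $E$ of positive measure on which every $P_t'$ is constant.

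This constant is the mean of $P_t'$ on $E$. It is continuous in $t$, because uniform convergence of 1-Lipschitz functions implies weak-* convergence of their derivatives. It also lies on one of the disjoint curves $t\mapsto1/(1+t\mu)$, $\mu\in\Gamma$. Therefore it stays on the same curve throughout $\Theta$.

By Fubini's theorem, for almost every $x\in D'$, the function $t\mapsto g'(P_tx)$ is constant almost everywhere on $\Theta$. The map $t\mapsto P_tx$ is Lipschitz and strictly decreasing. Thus, for such $x$, the function $g$ is affine on the open interval $\{P_tx:t\in\Theta\}$.

Every $y\in D''$ belongs to one of these intervals, because the open interval $\{y+tg(y):t\in\Theta\}\subset D'$ contains such an $x$. Hence $g$ is affine on $D''$, and therefore on $\Omega$. □

*Proof of Theorem 3.* Suppose that some $\Delta_K(\epsilon)$ contains no certificate of order $K$. We show that $g$ is affine, and we may assume that $g\not\equiv0$.

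On each large ball, Lemma 4 gives a linear relation among $K$ functions $(I+t_lH)^{-1}g$. Clearing denominators gives $\chi(H)g=0$ there, for a nonzero polynomial $\chi$ of degree less than $K$. Normalizing the coefficients and passing to a limit, we obtain one such polynomial on all of $\mathbb R^n$.

Let $\mu_1,\dots,\mu_d$ be its distinct nonnegative roots. Let $v_j$ be the orthogonal projection of $g$ onto $E_j=\ker(H-\mu_jI)$. Then $g=\sum_jv_j$. By Lagrange interpolation, $v_j$ is a fixed polynomial in $H$ applied to $g$, so it is $C^1$.

Put $C_j=Dv_j$, and let $S(\xi,\xi')$ be the vector representing $D^3r(\xi,\xi',\cdot)$. Differentiating $Hv_j=\mu_jv_j$ gives

$$S(\xi,v_j)=-(H-\mu_jI)C_j\xi.\tag{8}$$

*Step 1: The integral curves of $v_j$ are straight.* By (8) and the symmetry of $D^3r$, we have $S(v_j,e)=0$ for $e\in E_j$. Taking $e=v_j$ gives $C_jv_j\in E_j$. For $i\ne j$ and $e\in E_j$,

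$$(\mu_j-\mu_i)\langle C_iv_j,e\rangle=-\langle S(v_j,v_i),e\rangle=0.$$

Projecting $\sum_iC_iv_j=\mu_jv_j$ onto $E_j$ now gives $C_jv_j=\mu_jv_j$.

Along an integral curve of $v_j$, both $v_j$ and $g$ therefore have derivative $\mu_jv_j$. The curves are straight and exist for all time. With $y_s=y+sv_j(y)$ and $1+\mu_js>0$, we obtain

$$v_j(y_s)=(1+\mu_js)v_j(y),\qquad g(y_s)=g(y)+\mu_js\,v_j(y).\tag{9}$$

Write $C=C_j(y)$ and $N_s=H(y_s)-\mu_jI$. Differentiating (9) in $y$ yields

$$C_j(y_s)(I+sC)=(1+\mu_js)C,\qquad N_s(I+sC)=N_0.\tag{10}$$

*Step 2: The other $v_i$ are constant along these curves.* For $s\ge0$ and integers $k\ge0$, put

$$\psi_k(s)=\sum_{i\ne j}(\mu_i-\mu_j)^{-k}v_i(y_s).$$

By (9), $\psi_0$ is constant. Since the $v_i$ are orthogonal, each $\psi_k$ is bounded. Also, $N_s\psi_{k+1}(s)=\psi_k(s)$, so every $\psi_k(s)$ lies in the range of $N_s$. By (10), this range equals that of $N_0$ for all but finitely many $s$.

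Suppose that $\psi_k$ is constant. Then (10) gives

$$N_s\big[\psi_{k+1}(s)-(I+sC)\psi_{k+1}(0)\big]=0.$$

As $N_s$ is symmetric, $\psi_{k+1}(s)$ is the orthogonal projection of $(I+sC)\psi_{k+1}(0)$ onto the range of $N_0$. By continuity, this holds for every $s\ge0$. A bounded affine function is constant, so all the $\psi_k$ are constant by induction. Inverting a Vandermonde matrix shows that each $v_i(y_s)$, $i\ne j$, is constant. Thus $C_iv_j=0$ for $i\ne j$.

*Step 3: Each $v_j$ is affine.* By Step 2 and (8), $S(v_i,v_j)=0$ for $i\ne j$. Pairing (8) for $v_i$ with $v_j$ then gives $C_i^\top v_j=0$. Hence

$$\nabla\big(\|v_j\|^2/2\big)=C_j^\top v_j=Hv_j=\mu_jv_j.$$

Every $v_j$ with $\mu_j>0$ is therefore a gradient. So is the remaining one, if any, since the sum is $g$. Thus each $C_j$ is symmetric.

If $C$ had an eigenvalue $\lambda\notin[0,\mu_j]$, then $s=-1/\lambda$ would satisfy $1+\mu_js>0$ and contradict the first identity in (10). Hence $0\preceq C_j\preceq\mu_jI$. In particular, $v_j$ is constant when $\mu_j=0$.

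When $\mu_j>0$, the map $\pi=I-v_j/\mu_j$ is nonexpansive. Letting $s\to-1/\mu_j$ in (9) shows that $\pi$ maps onto its fixed-point set $Z$, which is closed and convex. At each point of $Z$, the derivative of $\pi$ is the identity on the directions of the affine hull of $Z$. The inverse function theorem, applied within this hull, shows that $Z$ is relatively open. Thus $Z$ is affine.

Finally, the inequalities $\|\pi y-z\|\le\|y-z\|$ for all $z\in Z$ force $\pi$ to be the orthogonal projection onto $Z$. So every $v_j$ is affine, and hence so is $g$. □

*Proof of Theorem 4.* Every positive lower bound above was obtained from a certificate in an arbitrary $\Delta_K(\epsilon)$. Both claims follow from Lemma 1 (i). □

## 5 Examples

To apply Theorem 2 to norms, we need a test for Property 1. Bungert et al. [2, Theorem 4.5] show that the following condition is sufficient for seminorms. We use only its necessity.

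**Lemma 5.** *If a real-valued sublinear $r$ has Property 1, then every $p=\partial^0r(y)$ satisfies $p\in\partial r(p)$.*

*Proof.* We have $P_tP_t(y+2tp)=y$. The velocities of this orbit satisfy $u_1+u_2=2p$, $u_2\in\partial r(y)$ and $u_1\in\partial r(y+tu_2)$. Monotonicity gives $\langle p,u_2\rangle\ge\|u_2\|^2$, so $\|u_2\|\le\|p\|$. Hence $u_1=u_2=p$ and $p\in\partial r(p+y/t)$. Let $t\to\infty$. □

This test fails in the following three cases, where $n\ge2$ and all weights are positive.

- For $\|x\|_s$ with $1<s<\infty$ and $s\ne2$, take $y=(1,2,0,\dots,0)$. The ratio of the second entry to the first is $2^{s-1}$ in $p$, but $2^{(s-1)^2}$ in $\nabla r(p)$.
- For $\lambda_1\|x\|_1+\lambda_2\|x\|_2$, take the same $y$. The condition would force $p$ to be parallel to $y$, which it is not.
- For total variation on a graph, suppose that an edge $ij$ lies in no triangle and that $\deg i+\deg j\ge5$. Choose $y$ with distinct entries and $y^{(i)}>y^{(j)}$. Place the other neighbors of $i$ above $y^{(i)}$, and those of $j$ below $y^{(j)}$. Then $p^{(i)}=2-\deg i<\deg j-2=p^{(j)}$. This reversed edge gives $\langle p,p\rangle<r(p)$.

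Table 1 collects the consequences. The values equal to one follow from known formulas [7, 14, 15].

**Table 1: Memory needed for $K$ deferred steps**

| Regularizer | $m_r(K)$ | Theorem |
|---|---|---|
| L1, squared L2, elastic net | $1$ | 1 |
| L1 restricted to $[-1,1]^n$ | $\min\{K,2\}$ | 1 |
| Ridge with $d$ distinct positive weights | $\min\{K,d\}$ | 1 |
| Huber, reverse Huber, entropy, logarithmic barrier | $K$ | 1 |
| $\ell_2$ norm, $\ell_\infty$ norm, total variation on a path | $1$ | 2 |
| $\ell_s$ norm with $s\notin\{1,2,\infty\}$ | $K$ | 2 |
| Sparse group lasso with a group of size at least two | $K$ | 2 |
| Total variation on a grid of size at least $2\times3$ | $K$ | 2 |
| Log-sum-exp, $n\ge2$ | $K$ | 3 |

The squared L2 term is listed in [16] as satisfying Property 1. As observed in [14], its stepsizes do not add, and the correct summary is $s_\mu$. The second row shows that two regularizers with Property 1 can have a sum for which no single number suffices.

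## 6 Conclusion

We have determined the memory of lazy evaluation for decomposable regularizers, for real-valued sublinear and polyhedral regularizers, and for $C^3$ regularizers. In each class, any compression at all implies that the sums $s_\mu$ suffice, together with the first stepsize when a wall is present.

These results concern summaries that work for variable stepsizes, as Property 1 does. They are not running-time bounds. They do not exclude fast searches in a stored schedule, or approximations at a fixed accuracy.

We have not settled the case of an arbitrary convex function on $\mathbb R^n$. We conjecture that there too, either $m_r$ is bounded or $m_r(K)=K$ for every $K$.
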